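# Asymptotically Optimal Power Adjusting Attacks Under Block-Dependent Pool Payout Schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doger and Ulukus recently computed the revenue of two parametric attacks on mining pools, Temporary Power Adjusting Withholding (T-PAW) and Power Adjusting Hopping (PAH). We optimize over all adaptive combinations of withholding and hopping in their model, with one target pool, a rational manager, and no delay of partial shares or solo blocks. Under Pay-Per-Last-N-Shares (PPLNS), we introduce an attack that enters the pool in bursts one window apart, and we prove an explicit upper bound for every strategy. As the adversary and the pool become small, for a fixed window and network influence $\gamma<1$, the burst attack meets this bound and gains more than twice as much as the best T-PAW. For an adversary and a pool of any combined size below one half, we find the optimal gain in closed form in the long-window limit, and for every window if each block is either submitted at once or dropped. In contrast, when both sizes vanish at a fixed ratio, PAH is asymptotically optimal under the proportional scheme (PROP), and T-PAW under the exponential-decay scheme (EXP).

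## I. Introduction

A mining pool measures the work of its members by partial proofs of work (pPoWs), but earns only from full proofs of work (fPoWs). A member can exploit this by submitting pPoWs and keeping fPoWs back, which is the *Block Withholding* (BWH) attack [2], [3]. *Fork After Withholding* (FAW) [4] uses the withheld block to start a fork. *Power Adjusting Withholding* (PAW) [5] also reallocates hashpower while a block is held. T-PAW [6] adds a release deadline, and thereby includes the lie-in-wait attack of [2]. *Pool hopping* [2], [7] withholds nothing and instead joins the pool when shares are worth the most.

The closest work to ours is that of Doger and Ulukus [1]. They derive the revenue of T-PAW under PPLNS, PROP and EXP [1, Theorems 1–3], and that of the threshold hopping attack PAH [1, Theorem 4]. They then optimize these attacks numerically. To our knowledge, their T-PAW gains are the largest known for PPLNS in this model. Related studies treat Pay-Per-Share [8] and the delayed submission of shares [9]. On–off withholding appears in [10], where it targets the reward rate of the network rather than a payout window.

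Two questions remain. First, a formula for one family of attacks bounds the vulnerability of a scheme only from below, so it cannot certify that the scheme is safe. Second, [1] leaves open whether combining withholding and hopping helps, and suggests score-based schemes as the likely target. Our contributions are as follows (see also Table I):

- We introduce *Burst Withholding*, which combines the two attacks under PPLNS. We bound the optimal gain from both sides for all parameters.
- We show that the bounds meet as the adversary and the pool become small, for a fixed window and $\gamma<1$. The optimal gain is then more than twice the best T-PAW gain.
- For participants of any admissible size, we solve PPLNS exactly in the long-window limit. We also solve it for every window among strategies that submit or drop each block at once.
- For small participants of comparable size, we show that PAH under PROP and T-PAW under EXP are optimal to leading order.

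| Scheme | Prior work [1] | This paper, over all adaptive strategies |
|---|---|---|
| PPLNS | Revenue of T-PAW | Bounds for all parameters; optimum as $\alpha+\beta\to0$ ($\gamma<1$) and as $W\to\infty$ |
| PROP | Revenues of T-PAW and PAH | PAH optimal as $\alpha\to0$ with $\alpha/\beta$ fixed |
| EXP | Revenues of T-PAW and PAH | T-PAW optimal as $\alpha\to0$ with $\alpha/\beta$ fixed |

*Table I: Earlier results and their strengthening.*

## II. System Model

We use the model of [1] and measure time so that the network finds blocks at rate one.

*Participants:* The adversary, the honest target pool and the remaining honest miners have hash fractions $\alpha>0$, $\beta>0$ and $\xi=1-s$, where $s=\alpha+\beta<1/2$. At time $t$, the adversary puts a fraction $p(t)\in[0,1]$ of its power into the pool and mines solo with the rest. The pool then performs *blockwork*, i.e., expected fPoWs, at rate $\beta+\alpha p(t)$. All pPoWs and solo blocks are published immediately.

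*Strategies:* The system is in mode 2 while the adversary holds a pool fPoW, in mode 3 during a fork race, and in mode 1 otherwise.

- A pool fPoW that the adversary finds outside a race becomes the held block. It may be released at any moment, including at once, and then becomes canonical.
- If any other block is found first, the held block *expires*. If the new block is an outside block, the adversary may release the held one and start a race. Otherwise the held block is lost.
- The first block found during a race is published and decides the race.

An *adaptive strategy* chooses $p(t)$, the release times and the races as arbitrary, possibly randomized, functions of the past. T-PAW uses a constant $p_i$ in mode $i$, always races, and releases after $T$ time units in mode 2. PAH releases at once and lets $p$ depend on the age of the round. A *submit-or-drop* strategy either releases each fPoW at once or never releases it.

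*Forks:* In a race, the adversary, the pool and a fraction $\gamma$ of the outside miners extend the released fPoW. Thus the manager is rational, as in the numerical results of [1]. The fPoW wins with probability $c=s+\gamma\xi$.

*Metrics:* Let $B_A(t)$ be the adversary's reward and $B_C(t)$ the number of canonical blocks, both counted over blocks found by time $t$. The *relative extra reward*, or gain, is
$$\mathrm{RER}=\frac1\alpha\limsup_{t\to\infty}\frac{\mathbb E[B_A(t)]}{\mathbb E[B_C(t)]}-1 .$$
For T-PAW and PAH this agrees with [1]. We write $\mathrm{RER}^*$ for its supremum over adaptive strategies.

| Symbol | Value |
|---|---|
| $\kappa$ | $1-\xi c$, which lies in $[s,1)$ |
| $h(x)$ | $x-1+e^{-x}$ for $x\ge0$, and $0$ for $x<0$ |
| $\psi(x)$ | $\int_0^xh=x^2/2-h(x)$ for $x\ge0$, and $0$ for $x<0$ |
| $A(t)$ | $\int_0^tp(y)\,dy$ |
| $E_1(y)$ | $\int_y^\infty e^{-x}x^{-1}dx$ |

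*Table II: Notation.*

### A. Block-Dependent Payout Schemes

A canonical pool block that reaches the manager at time $t$ pays the adversary a fraction $X(t)$ of a unit reward.

- Under **$W$-PPLNS**, $X(t)$ is the adversarial fraction of the last $W$ blockworks.
- Under **PROP**, it is the adversarial fraction of the current *round*, which starts when the previous canonical pool block is received.
- Under **EXP**, work of age $y$ within the round is first weighted by $e^{-\lambda_dy}$, where $\lambda_d>0$.

All pool work before time $0$ is honest.

## III. Adaptive Withholding Attacks under PPLNS

### A. Burst Withholding

Losing a pool block costs the adversary its own fraction $X$ of that block. Withholding is therefore cheapest when the window contains little adversarial work. Under T-PAW, the window content stays near its average. If the same work is done in one short burst, $X$ climbs from zero to that level, so a lost block costs only half as much on average.

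**Burst Withholding** with length $d\le W/s$ repeats two phases:

1. *Burst:* Set $p=1$ for $d$ time units. Hold every fPoW found outside a race, and race whenever possible. At the end of the burst, release any held block.
2. *Pause:* Set $p=0$ until $W/\beta$ time units have passed and any race has ended. This clears the window.

**Theorem 1.** *Under $W$-PPLNS, the following hold for all $\alpha,\beta,\gamma,W$.*

*(a) Let $R>0$ and $\tau=(1+W(1+R))/\kappa$. Then $\mathrm{RER}^*\le R$ whenever*
$$R\ \ge\ \frac{\alpha\beta\kappa}{W}\max_{0\le v\le d\le W/s}\frac{v\,h(\tau-v)+\psi(\tau-v)-\psi(\tau-d)}{W+\beta d-sv}.\tag{1}$$

*(b) Let $k(y)=\int_0^ye^{-x}\cos(\sqrt{\alpha\xi}\,x)\,dx$. For $0<d\le\min\{(W+1)/\kappa,\ W/s\}$, Burst Withholding has*
$$\mathrm{RER}\ \ge\ \frac{\alpha\beta}{W(W+\beta d)}\int_0^dk(y)\,(W+1-\kappa y)\,dy.\tag{2}$$

The results of this section are proved in Appendix C, using the tools of Appendices A and B.

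### B. Small Adversary and Small Pool

**Theorem 2.** *Fix $W>0$ and $\gamma<1$, and let $\tau_0=(W+1)/(1-\gamma)$. As $\alpha+\beta\to0$, with no condition on $\alpha/\beta$,*
$$\mathrm{RER}^*=(1+o(1))\,\frac{\alpha\beta(1-\gamma)}{W^2}\,\psi(\tau_0).\tag{3}$$
*Burst Withholding with $d=(W+1)/\kappa$ attains (3). Moreover,*
$$\sup_{p_1,p_2,p_3,T}\mathrm{RER}^{\text{T-PAW}}\le(1+o(1))\,\frac{\alpha\beta(1-\gamma)}{W^2}\,\max_{m\ge0}m\,h(\tau_0-m),\tag{4}$$
*and $\psi(\tau_0)>2\max_{m\ge0}m\,h(\tau_0-m)$.*

For $W=2$ and $\gamma=0$, the coefficients of $\alpha\beta$ in (3) and (4) are $0.613$ and $0.290$. Hopping alone gains nothing under PPLNS [1], [2], yet in this regime it more than doubles the gain of withholding.

### C. Adversary and Pool of Any Size

Define
$$\Phi(\kappa,b,\sigma)=\frac{\alpha\beta}{\kappa+b+\sqrt{\kappa^2+2\kappa b-\sigma^2}}.$$

**Theorem 3.** *Under $W$-PPLNS, the following hold for all $\alpha,\beta,\gamma$.*

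*(a) Over all adaptive strategies,*
$$\lim_{W\to\infty}\mathrm{RER}^*=\Phi\big(\kappa,\ (1-\alpha s)\beta,\ s+\alpha\beta\xi\big).$$

*(b) For every $W$, the maximum gain of a submit-or-drop strategy is $\Phi\big(1,(1-\alpha)\beta,s\big)$.*

Both values are reached by periodic bursts whose pauses are somewhat shorter than a window.

### D. Geometric Windows

Bursts exploit the sharp edge of the window. In a *geometric window*, work that lies $y$ blockworks in the past has weight $e^{-y/W}/W$, and there are no round resets. Such weights go back to [2] and also arise in randomized PPLNS [9].

**Proposition 1.** *Under the geometric window, with $R>0$ and $\tau$ as in Theorem 1, $\mathrm{RER}^*\le R$ whenever*
$$R\ge\frac{\alpha\beta\kappa}{W}\max_{0\le m\le W/s}\frac{m\,h(\tau-m)}{W-\alpha m}.$$

In the regime of Theorem 2, this holds every adaptive strategy to the bound (4), which is less than half of the PPLNS optimum. The cost is that the mean age of paid work rises from $W/2$ to $W$.

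## IV. Adaptive Attacks under PROP and EXP

By [1, Corollary 1], the best all-or-nothing PAH under PROP has gain
$$R_{\rm PROP}=\max_{y>0}\frac{\beta\,yE_1(y)}{\beta+\alpha e^{-y}}.$$
For EXP, let $f(w)=\frac{\alpha w}{\beta+\alpha w}$ and $F_w(y)=f\big(1-(1-w)e^{-\lambda_dy}\big)$, and define
$$V(w)=\int_0^\infty e^{-y}\big(F_w'(y)-(1-\gamma)F_w(y)\big)^+dy,\qquad R_{\rm EXP}=\max_{0\le w\le1}wV(w).$$
Both constants depend on $\alpha$ and $\beta$ only through $\alpha/\beta$.

**Theorem 4.** *Let $\alpha\to0$ with $\alpha/\beta$, $\gamma$ and $\lambda_d$ fixed.*

*(a) Under PROP, $\mathrm{RER}^*\to R_{\rm PROP}$. Among strategies that release every fPoW at once, $R_{\rm PROP}$ is the exact maximum for all $\alpha,\beta$.*

*(b) Under EXP, $\mathrm{RER}^*\to R_{\rm EXP}$, and T-PAW with $p_2=1$ attains this limit.*

The proof is in Appendix D. The limits concern the leading order only. They do not exclude a benefit from combined attacks at moderate sizes, or when $\alpha/\beta\to0$.

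## V. Numerical Results

Table III evaluates (1) and (2) for $W=2$, with the bounds rounded outward. The T-PAW column contains the optimized values reported in [1].

| $\alpha$ | $\beta$ | $\gamma$ | T-PAW [1] | Burst, at least | $d$ | Any strategy, at most |
|---|---|---|---|---|---|---|
| 0.01 | 0.05 | 0 | 0.016 | 0.0309 | 3.1 | 0.0313 |
| 0.01 | 0.05 | 0.5 | 0.038 | 0.0702 | 5.6 | 0.0717 |
| 0.01 | 0.1 | 0 | 0.033 | 0.0613 | 3.2 | 0.0627 |
| 0.01 | 0.1 | 0.5 | 0.074 | 0.124 | 5.4 | 0.130 |
| 0.05 | 0.05 | 0 | 0.083 | 0.161 | 3.2 | 0.165 |
| 0.05 | 0.05 | 0.5 | 0.195 | 0.343 | 5.6 | 0.360 |
| 0.05 | 0.1 | 0 | 0.177 | 0.317 | 3.3 | 0.330 |
| 0.05 | 0.1 | 0.5 | 0.376 | 0.604 | 5.4 | 0.650 |

*Table III: Gain (%) under 2-PPLNS.*

*Bursts versus T-PAW:* In every row, Burst Withholding gains at least $1.6$ times as much as T-PAW. No adaptive strategy improves on it by more than $8\%$.

*Long windows:* For $(\alpha,\beta,\gamma)=(0.05,0.05,0)$, the T-PAW gain in [1] falls from $0.114\%$ at $W=1$ to $0.074\%$ at $W=4$. By Theorem 3, dropping blocks in bursts yields about $0.120\%$ for every $W$, and the optimum tends to about $0.131\%$.

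## VI. Conclusion

We bounded the gain of all adaptive combinations of withholding and hopping against one pool. For small participants of comparable size and $\gamma<1$, the asymptotically optimal attack is PAH under PROP, T-PAW under EXP, and Burst Withholding under PPLNS. For PPLNS we also found the long-window optimum at every admissible size. The exact optimum for fixed sizes and a finite window remains open between the bounds of Theorem 1, as does the case of several target pools.

## Appendix A: The Value of a Withheld Block

Fix a candidate gain $R\ge0$, and put $G=\alpha R$ and $\rho=\alpha+G$. As in the analysis of optimal selfish mining [11], we linearize the revenue ratio:
$$\Delta(t)=\mathbb E[B_A(t)-\rho B_C(t)].$$
Below, $O(1)$ denotes a term bounded in $t$. Each expiry makes exactly one block non-canonical, namely the held block or its rival. Hence $\mathbb E[B_C(t)]\ge(1-\alpha)t-O(1)$. Consequently, for $\epsilon\ge0$, the bound $\Delta(t)\le\epsilon t+O(1)$ implies $\mathrm{RER}\le R+2\epsilon/\alpha$, and $\Delta(t)\ge-\epsilon t-O(1)$ implies $\mathrm{RER}\ge R-2\epsilon/\alpha$.

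Let $t_i$ be the times at which the adversary finds pool fPoWs outside races. They have compensator $\alpha A_0$, where $A_0$ is the part of $A$ accrued outside races. Define
$$Y_i=X(\text{release time})\,\mathbf 1\{i\text{ is canonical}\}-X(t_i)+\rho\,\mathbf 1\{i\text{ expires}\}.$$

**Lemma 1.** *Suppose that $X\in[0,1]$ is continuous and adapted, and that $\int_0^t(\beta+\alpha p)X=\alpha A(t)+O(1)$. Then*
$$\Delta(t)=-Gt+\mathbb E\sum_{t_i\le t}Y_i+O(1).$$

**Proof:** If every pool fPoW paid $X$ at its discovery, the expected pool income would be $\alpha\mathbb E[A(t)]+O(1)$. Adding the solo income gives $\alpha t+O(1)$. The first two terms of $Y_i$ correct this to the actual payments. Finally, $\mathbb E[B_C(t)]$ equals $t$ minus the expected number of expiries, up to $O(1)$. ∎

**Lemma 2.** *Suppose that $X(t_i+y)\le F(y)$ for $y\ge0$, where $F$ is known at time $t_i$, has a bounded continuous derivative, and satisfies $F(0)=X(t_i)$. Let $\theta$ be the time for which block $i$ is held. Conditionally on the history at $t_i$,*
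$$\mathbb E[Y_i]\le\mathbb E\int_0^\theta(\rho+F'-\kappa F)\,dy\le\int_0^\infty e^{-y}(\rho+F'-\kappa F)^+dy.\tag{5}$$
*The first inequality is an equality if $X(t_i+y)=F(y)$ while the block is held and the adversary always races.*

**Proof:** We have
$$Y_i\le F(\theta)-F(0)+(\rho-F(\theta))\,\mathbf 1\{\text{expiry}\}+F(\theta)\,\mathbf 1\{\text{race won}\}.$$
While the block is held, expiry has intensity $1$, and expiry by an outside block has intensity $\xi$. A race is won with probability $c$, and $F\ge0$. Taking expectations gives the first inequality and its equality case. The second follows from $\mathbb P(\theta>y)\le e^{-y}$. ∎

For a time interval $I$, let $A(I)$ be the increment of $A$, and let $K_j(I)$ be the time spent in mode $j$.

**Lemma 3.** *For every strategy and every fixed interval $I_0$ of length $D$, there is a random $Z\ge0$ such that, for all intervals $I\subseteq I_0$,*
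$$K_2(I)\le\alpha A(I)+Z,\qquad K_3(I)\le\alpha\xi A(I)+Z.$$
*Moreover, $\mathbb E[Z^2]\le C(\alpha D+1)$ for an absolute constant $C$.*

**Proof:** Let $N_f$, $N_2$, $N_o$ and $N_3$ count adversarial pool fPoWs, blocks found in mode 2, outside blocks found in mode 2, and blocks found in mode 3. Their compensators are $\alpha A$, $K_2$, $\xi K_2$ and $K_3$. On every interval, $N_2\le N_f+1$ and $N_3\le N_o+1$. Thus each count has mean at most $\alpha D+2$ on $I_0$.

Let $Z_0$ be the sum of the oscillations of the four compensated counts on $I_0$. Doob's $L^2$ inequality gives $\mathbb E[Z_0^2]\le C'(\alpha D+2)$. Also $K_2(I)\le\alpha A(I)+1+Z_0$ and $K_3(I)\le\xi K_2(I)+1+Z_0$. Take $Z=2+2Z_0$. ∎

## Appendix B: A Window Inequality

The next lemma charges the profit made at low window content to the time spent outside the pool. A related discrete problem, counting nearby pairs of equal colour on a path, is treated by rearrangement in [12, Lemma 2.2]. Our proof instead uses submodularity, as in the standard proof that block entropy is concave.

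**Lemma 4.** *Let $\omega$ be positive and bounded on $(0,d)$. For $0\le m\le d$, put*
$$\Psi(m)=\int_m^d\omega(u)\,du,\qquad\varphi(m)=\int_m^du\,\omega(u)\,du=m\Psi(m)+\int_m^d\Psi,$$
*and let both vanish for $m>d$. Let $A$ be continuous and non-decreasing on $[0,t]$, and let $\nu$ be a finite measure on $[0,t]$. Suppose that each $y$ in a measurable set $S$ is the right endpoint of an interval $I_y\subseteq[0,t]$, depending measurably on $y$, with $\nu(I_y)\ge\varphi(A(I_y))$. Then*
$$\int_S\Psi(A(I_y))\,dA(y)\le\nu([0,t]).$$

**Proof:** *Step 1, change of variable:* Let $\eta$ be the image of $\nu$ under $A$. If $y\in S$ and $A(I_y)<u$, then $\eta[A(y)-u,A(y)]\ge\varphi(u)$. The image of $dA$ under $A$ is Lebesgue measure $|\cdot|$ on the range of $A$. By Tonelli's theorem,
$$\int_S\Psi(A(I_y))\,dA(y)\le\int_0^d\omega(u)\,\big|\{a:\eta[a-u,a]\ge\varphi(u)\}\big|\,du.\tag{6}$$

*Step 2, concavity:* Define
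$$Q(u,\ell)=\int_{\mathbb R}\min\{\eta[a-u,a],\ell\}\,da\ \le\ u\,\eta(\mathbb R).$$
The set function $\mu(I)=\min\{\eta(I),\ell\}$ satisfies $\mu(I)+\mu(I')\ge\mu(I\cup I')+\mu(I\cap I')$. Take $I=[a-u,a]$ and $I'=I+\delta$ with $0\le\delta\le u$, and integrate over $a$. This gives
$$2Q(u,\ell)\ge Q(u+\delta,\ell)+Q(u-\delta,\ell).$$
Since $Q$ is continuous in $u$, it is concave in $u$. As $Q(0,\ell)=0$, the ratio $Q(u,\ell)/u$ is non-increasing in $u$.

*Step 3, telescoping:* Fix $r>1$, and let $u_j=dr^{-j}$ and $\ell_j=\varphi(u_j)$ for $j\ge0$. For $u\in[u_{j+1},u_j]$, enlarge $[a-u,a]$ to $[a-u_j,a]$, use $\omega(u)\le r\,u\,\omega(u)/u_j$, and substitute $\ell=\varphi(u)$. This range contributes to the right side of (6) at most
$$r\,\frac{Q(u_j,\ell_{j+1})-Q(u_j,\ell_j)}{u_j}\le r\left(\frac{Q(u_{j+1},\ell_{j+1})}{u_{j+1}}-\frac{Q(u_j,\ell_j)}{u_j}\right).$$
The sum over $j$ is at most $r\,\eta(\mathbb R)$. Let $r\downarrow1$. ∎

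## Appendix C: Optimal Gains for $W$-PPLNS

Let $I_t$ be the time interval covered by the window at time $t$, and put $M(t)=A(I_t)$. Then
$$X=\alpha M/W,\qquad W=\alpha M+\beta|I_t|.\tag{7}$$
Times $t<W/\beta$ contribute $O(1)$ and are ignored.

Each unit of adversarial blockwork adds $1/W$ to $X$ during the next $W$ blockworks, so Lemma 1 applies. Lemma 2 applies with $F(y)=\alpha(M(t_i)+y)/W$. With $\tau=(1+W(1+R))/\kappa$, its integrand is
$$\rho+F'-\kappa F=\frac{\kappa\alpha}{W}\big(\tau-M(t_i)-y\big).$$
Since $\int_0^\infty e^{-y}(x-y)^+dy=h(x)$, every strategy satisfies
$$\Delta(t)\le-Gt+\frac{\kappa\alpha^2}{W}\,\mathbb E\int_0^th(\tau-M)\,dA_0+O(1).\tag{8}$$

### A. Proof of Theorem 1

*Part (a):* Let $g=RW/(\kappa\alpha)$, $H(t)=t-A(t)$ and $\Psi(m)=(h(\tau-m)-g)^+$. By (8),
$$\Delta(t)\le\frac{\kappa\alpha^2}{W}\,\mathbb E\left[\int_0^t\Psi(M)\,dA-gH(t)\right]+O(1).\tag{9}$$
If $g\ge h(\tau)$, then $\Psi=0$ and we are done. Otherwise, define $d\in(0,\tau)$ by $h(\tau-d)=g$.

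Evaluating (1) at the pair $(W/s,W/s)$ gives $g\ge h(\tau-W/s)$, so $d\le W/s$. Evaluating it at $(v,d)$ gives, for every $0\le v\le d$,
$$\varphi(v)=v\,h(\tau-v)+\psi(\tau-v)-\psi(\tau-d)-gd\le g\,\frac{W-sv}{\beta}.$$
By (7), $H(I_t)=(W-sM(t))/\beta$. Hence Lemma 4 applies with $\nu=g\,dH$, and (9) gives $\Delta(t)\le O(1)$.

*Part (b):* Each burst starts in mode 1 with $X=0$. Since $sd\le W$, we have $X=\alpha y/W$ at time $y$ of the burst. The mode probabilities satisfy
$$\pi_2'=\alpha(1-\pi_3)-\pi_2,\qquad\pi_3'=\xi\pi_2-\pi_3,\qquad\pi_2(0)=\pi_3(0)=0,$$
whose solution has $\pi_2=\alpha k$. The periods are i.i.d. with mean length $L=d+W/\beta+\pi_3(d)e^{-W/\beta}$.

Let $R$ be the gain of the attack. Lemma 1 and the equality case of Lemma 2 hold for either sign of $R$. With the renewal reward theorem, they give
$$GL=\int_0^d\pi_2(y)\left(\rho+\frac\alpha W-\frac{\kappa\alpha y}{W}\right)dy.$$
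Rearranging,
$$R\left(L-\int_0^d\pi_2\right)=\frac\alpha W\int_0^dk(y)(W+1-\kappa y)\,dy\ \ge0.$$
Since $\pi_3(d)\le\int_0^d\pi_2\le d$, the factor multiplying $R$ lies in $(0,d+W/\beta]$. This proves (2). ∎

### B. Proof of Theorem 2

*The optimum:* Here $\kappa\to1-\gamma$. The numerator in (1) is at most $\psi(\tau)$ and vanishes for $v\ge\tau$. The denominator is at least $W-\alpha v$. For small $\alpha$, the maximum is therefore at most $\psi(\tau)/(W-\alpha\tau)$.

Take $R$ to be $1+\epsilon$ times the leading term of (3). Then $\tau\to\tau_0$, so (1) eventually holds. Conversely, for $d=(W+1)/\kappa$, the integral in (2) tends to
$$(1-\gamma)\int_0^{\tau_0}(1-e^{-y})(\tau_0-y)\,dy=(1-\gamma)\psi(\tau_0).$$
This proves (3).

*T-PAW:* Consider any T-PAW with gain $R\ge0$. By (3), $R\to0$ uniformly in its parameters, so $\tau\to\tau_0$. Fix $\epsilon\in(0,1)$, and put $D=(W-\alpha\tau)/\beta$ and $m=(1-\epsilon)p_1D$.

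Call $t$ bad if modes 2 and 3 occupy more than $\epsilon D$ of $[t-D,t]$. For $\alpha\le\epsilon/4$, this requires $Z>\epsilon D/4$ in Lemma 3. Hence a given time is bad with probability $O\big((\alpha D+1)/(\epsilon D)^2\big)=o(\beta)$.

If $M(t)<\tau$, then $|I_t|>D$ by (7). If in addition $t$ is not bad, then $M(t)\ge m$. Thus $h(\tau-M)\le h(\tau-m)$ at every time that is not bad.

Mode 2 is entered at rate at most $\alpha p_1$ and left at rate at least $1-\alpha$, so its probability is at most $2\alpha p_1$. Hence $\mathbb E[A_0(t)]\le(1+2\alpha)p_1t$. Now (8) yields
$$R\le\frac{\kappa\alpha}{W}\left(\frac{1+2\alpha}{(1-\epsilon)D}\,m\,h(\tau-m)+o(\beta)\right).$$
Since $\epsilon$ is arbitrary, (4) follows.

*The factor two:* The maximum in (4) is attained at some $m\in(0,\tau_0)$. The function $h$ is convex on $\mathbb R$ and strictly convex on $(0,\infty)$. By Jensen's inequality,
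$$\psi(\tau_0)\ge\int_0^{2m}h(\tau_0-y)\,dy>2m\,h(\tau_0-m).\qquad∎$$

### C. Proof of Theorem 3

*Step 1, constants:* Let $(\kappa,b,\sigma)$ be the arguments of $\Phi$ in the part under consideration, so that $\kappa$ means $1$ in part (b). In both parts, $\sigma^2<\kappa(\kappa+b)$. This is clear in (b). In (a), it follows from $\kappa\ge s$ and
$$\sigma^2-s^2=\alpha\beta\xi(2s+\alpha\beta\xi)<\tfrac9{16}\beta s<bs,$$
where we used $\alpha\xi<1/4$ and $\alpha s<1/4$.

Take $R=\Phi=\alpha\beta z$. Then $z<1/(\kappa+b)$ and $(1-bz)^2+\sigma^2z^2=2\kappa z$. Put
$$d=(1-bz)/\kappa,\qquad v=\sigma z/\kappa.$$
We have $0<\sigma v<1$ and $(\sigma d)^2=2\sigma v-(\sigma v)^2$, so $v<d<1/\sigma$. Expanding the squares shows that, for all $u$,
$$z(1-\sigma u)=\tfrac\kappa2(d^2-u^2)+\tfrac\kappa2(u-v)^2.\tag{10}$$
Write $m=M/W$, so that $X=\alpha m$.

*Step 2, part (b):* A dropped block has $Y_i=\rho-X$, and a submitted block has $Y_i=0$. Since $\alpha(\rho-X)-G=\alpha^2(d-m)$, Lemma 1 gives
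$$\Delta(t)\le\alpha^2\,\mathbb E\left[\int_0^t(d-m)^+dA-\beta zH(t)\right]+O(1).$$
For $\Psi(u)=(d-u)^+$, (10) gives $\varphi(u)\le z(1-su)$ on $[0,d]$. By (7), $\beta H(I_t)/W=1-sm$. Lemma 4, applied to $A/W$ and $\nu=\beta z\,dH/W$, gives $\Delta(t)\le O(1)$.

To attain the bound, drop every fPoW, and alternate $p=1$ for time $Wd$ with $p=0$ for time $W(1-\sigma v)/\beta$. Every burst after the first starts with $m=v$. New work first displaces the remainder of the previous burst, and then displaces work from the pause. Since $\sigma d<1$, it never displaces work of the current burst. When $A$ has grown by $Wy$ within a burst, we therefore have $m=\max\{v,y\}$. By (10) at $u=v$, a period contributes to $\Delta$
$$W\alpha^2\left[\int_0^d\kappa\big(d-\max\{v,y\}\big)dy-z(1-\sigma v)\right]=0.\tag{11}$$

*Step 3, upper bound in part (a):* Write $t=A_0+H_0+K_3$, where $H_0$ is the part of $H$ accrued outside races. A race lasts one time unit on average. We may thus replace the term $-GK_3$ in Lemma 1 by a charge of $G$ for each race.

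A held block has $\mathbb E[\theta]\le1$. It expires with probability $\mathbb E[\theta]$ and starts a race with probability at most $\xi\mathbb E[\theta]$. Meanwhile, $X$ grows by at most $\alpha\theta/W$. With $X=X(t_i)$, it follows that
$$\mathbb E\big[Y_i-G\,\mathbf 1\{\text{race}\}\big]\le\alpha/W+\big(\rho-X+\xi(cX-G)^+\big)^+.$$
Now use $(cX-G)^+=cX-G+(G-cX)^+$ and the identity
$$\alpha(\rho-\kappa X)-(1+\alpha\xi)G=\alpha^2\kappa(d-m).\tag{12}$$
With $v_0=\alpha\beta z/c$ and $\Psi(u)=\kappa(d-u)^++(1-\kappa)(v_0-u)^+$, we obtain
$$\Delta(t)\le\alpha^2\,\mathbb E\left[\int_0^t\Psi(m)\,dA-\beta zH_0(t)+t/W\right]+O(1).\tag{13}$$

Since $\alpha\le c$ and $\beta\le\sigma$, we have $v_0\le\kappa v$. Therefore, for all $u$,
$$\kappa(u-v)^2+(1-\kappa)u^2\ge\kappa(1-\kappa)v^2\ge(1-\kappa)v_0^2.$$
Together with (10), this gives for $u\in[0,d]$
$$\varphi(u)=\tfrac\kappa2(d^2-u^2)+\tfrac{1-\kappa}2(v_0^2-u^2)^+\le z(1-\sigma u).$$

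Apply Lemma 3 to $[t-W/\beta,t]$. Then $|I_t|\le M+H_0(I_t)+\alpha\xi M+Z$, so (7) gives
$$\beta H_0(I_t)/W\ge1-\sigma m-\beta Z/W.$$
Fix $\epsilon\in(0,1/2)$, and let $S$ be the set of times at which $\beta Z/W\le\epsilon(1-\sigma d)$. A given time lies outside $S$ with probability $O(1/(\epsilon^2W))$. On $S$, Lemma 4 applies to $A/W$ and $\nu=\beta z\,dH_0/((1-\epsilon)W)$.

As $\Psi$ is bounded, (13) becomes $\Delta(t)\le O\big(\epsilon+1/(\epsilon^2W)\big)\,t+O(1)$, uniformly over strategies. Let $W\to\infty$ and then $\epsilon\to0$.

*Step 4, lower bound in part (a):* Alternate bursts of duration $Wd(1+\alpha\xi)$ with pauses of duration $W(1-\sigma v)/\beta$. Use $p=1$ in modes 1 and 2 during a burst, and $p=0$ otherwise. Hold each block until it expires, and always race. Since $|X'|\le\alpha/W$, each held block has conditional mean $\mathbb E[Y_i]=\rho-\kappa X(t_i)+O(1/W)$.

Within a burst, the mode is a Markov chain with rates $\alpha$, $\beta$, $\xi$ and $1$ for the transitions $1\to2$, $2\to1$, $2\to3$ and $3\to1$. Its stationary mass on modes 1 and 2 is $1/(1+\alpha\xi)$.

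Rescale time and $A$ by $W$. By the ergodic theorem, over any two consecutive periods and from any initial mode, the increments of $A$ converge uniformly in probability to those of a deterministic path. This path has slope $1/(1+\alpha\xi)$ in bursts and $0$ in pauses. Blockwork grows at rate at least $\beta$, so the window endpoints and $m$ converge uniformly as well.

In the limit, a burst produces $\alpha+\beta(1+\alpha\xi)=\sigma$ blockworks per unit of $A$. Hence $m=\max\{v,y\}$ as in Step 2. By (12), (11) and bounded convergence, each period after the first contributes $o(W)$ to $\Delta$. The gain thus tends to $R$. ∎

### D. Proof of Proposition 1

Here $WX'=\alpha p-(\beta+\alpha p)X$, so $X\le\alpha/s$ and $X'\le\alpha/W$. Integrating the equation verifies the hypothesis of Lemma 1. Hence (8) holds with $M=WX/\alpha$.

Substitute $\alpha p=(\beta X+WX')/(1-X)$. The term with $X'$ is the derivative of a bounded function of $X$, so
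$$\int_0^th(\tau-M)\,dA=\int_0^t\frac{\beta M\,h(\tau-M)}{W-\alpha M}\,dy+O(1).$$
The hypothesis on $R$ now gives $\Delta(t)\le O(1)$. ∎

## Appendix D: Optimal Gains for PROP and EXP

We prove Theorem 4. All $o(\cdot)$ terms are uniform over strategies.

Blocks found by the adversary or the pool form a Poisson process of rate $s$. Call such a block *regular* if no other lies within time $s^{-1/2}$ of it, and the next two blocks of the network arrive within time $s^{-1/4}$. The expected number of irregular blocks by time $t$ is $o(\alpha)t$.

The fate of a pool block is settled by the second subsequent block of the network. Call a canonical pool block *good* if it and the preceding canonical pool block are both regular. Each irregular block spoils at most two canonical pool blocks. Hence bounded contributions from canonical pool blocks that are not good total $o(\alpha)t+O(1)$ in expectation.

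### A. PROP

*Step 1, a potential:* Let $R=R_{\rm PROP}$, and let
$$q(y)=e^yE_1(y)=\int_0^\infty\frac{e^{-u}}{y+u}\,du$$
be Rosenfeld's share value [2]. It is decreasing, with $q\le1/y$ and $q'=q-1/y$. Define
$$j(y)=\max\left\{-\frac{\alpha R}\beta,\ \frac{\alpha(q(y)-1-R)}s\right\},\qquad J_0(y)=\int_0^\infty e^{-u}j(y+u)\,du.$$
Both functions are non-increasing, and $J_0'=J_0-j$. The second term of the maximum is the larger one on an initial interval. Using $\int_0^yE_1=yE_1(y)+1-e^{-y}$, we get
$$J_0(0)=\frac{\alpha}{s\beta}\sup_{y>0}\big[\beta yE_1(y)-R(\beta+\alpha e^{-y})\big]=0.$$

For a round with total blockwork $y$ and adversarial blockwork $x$, put
$$J=xq(y)+J_0(y),\qquad\Gamma=\frac xy-J=\frac xy\big(1-yq(y)\big)-J_0(y)\ \ge0.$$
Both are bounded. For an empty round, set $J=\Gamma=x/y=0$.

Since $\partial_yJ+\Gamma=-j$, between round ends we have
$$\alpha(1-p)+\frac{dJ}{dt}+(\beta+\alpha p)\Gamma=\alpha+\alpha p(q-1)-(\beta+\alpha p)j\le\alpha(1+R).$$
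The inequality holds at $p=0$ and $p=1$ by the definition of $j$, and hence for all $p$.

A round end pays $J+\Gamma$ and resets $J$ to zero. Pool fPoWs are found at rate $\beta+\alpha p$. Integrating, with $\Gamma$ evaluated just before each event, gives
$$\mathbb E[B_A(t)]\le\alpha(1+R)t+\mathbb E\Big[\sum_{\text{round ends}}\Gamma-\sum_{\text{pool discoveries}}\Gamma\Big]+O(1),\tag{14}$$
provided that the round ends are stopping times. Without withholding, the two sums coincide and $\mathbb E[B_C(t)]=t$. This proves the exact statement in part (a).

*Step 2, withholding:* Apply (14) to auxiliary rounds, which end when a pool block becomes known to be canonical. These times are stopping times.

The round of a good block lasts at least $s^{-1/2}-s^{-1/4}$, and its true and auxiliary endpoints differ by at most $s^{-1/4}$. Since $s/\beta$ is fixed, its true and auxiliary payments differ by $O(s^{1/4})$.

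Likewise, between the discovery of a good block and the end of its auxiliary round, $x/y$ changes by $O(s^{1/4})$ and $y$ by at most $s^{3/4}$. The functions $yq(y)$ and $J_0(y)$ are uniformly continuous, so $\Gamma$ changes by $o(1)$.

A non-canonical fPoW contributes $-\Gamma\le0$ to the bracket in (14). Therefore $\mathbb E[B_A(t)]\le\alpha(1+R+o(1))t+O(1)$. As $\mathbb E[B_C(t)]\ge(1-\alpha)t-O(1)$, the upper bound follows. PAH supplies the lower bound. ∎

### B. EXP

*Step 1, removing the resets:* Let $w'=\lambda_d(p-w)$ with $w(0)=0$. The payment for a good block differs from $f(w)$ by $o(1)$, because its round lasts at least $s^{-1/2}-s^{-1/4}$. We may therefore replace $X$ by $f(w)$, at a cost of $o(\alpha)t+O(1)$ in $\Delta(t)$.

For every continuous $\chi$ on $[0,1]$,
$$\int_0^t\chi(w)(p-w)\,dy=\frac1{\lambda_d}\int_0^{w(t)}\chi=O(1).\tag{15}$$
Since $(\beta+\alpha p)f(w)-\alpha p=\alpha(f(w)-1)(p-w)$, Lemma 1 applies.

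*Step 2, upper bound:* Take $R=R_{\rm EXP}$. As $p\le1$, Lemma 2 applies with $F=F_{w(t_i)}$. Here $\rho=O(\alpha)$ and $\kappa=1-\gamma+O(\alpha)$, so $\mathbb E[Y_i]\le V(w(t_i))+O(\alpha)$. Using $V\ge0$ and (15) with $\chi=V$,
$$\Delta(t)\le\alpha\,\mathbb E\int_0^t\big(wV(w)-R\big)\,dy+o(\alpha)t+O(1)\le o(\alpha)t+O(1).$$

*Step 3, lower bound:* Let $w^*$ maximize $wV(w)$. The function $F_{w^*}$ is concave and non-decreasing. Hence $F_{w^*}'-(1-\gamma)F_{w^*}$ is positive exactly on an interval $[0,T)$, for some $T\in[0,\infty]$. Run T-PAW with $p_1=w^*$, $p_2=1$, any $p_3$, and this deadline.

The system is outside mode 1 for an $O(\alpha)$ fraction of the time. Thus the long-run mean of $|w-w^*|$ is $O(\alpha)$, and fPoWs found in mode 2 have rate $O(\alpha^2)$. Those found in mode 1 have rate $\alpha w^*+O(\alpha^2)$. For each of them, the equality case of Lemma 2 gives
$$\mathbb E[Y_i]=V(w^*)+O\big(\alpha+|w(t_i)-w^*|\big).$$
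Lemma 1 now yields $\Delta(t)\ge-o(\alpha)t-O(1)$, which completes the proof. ∎
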